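# Nearly Tight Bounds on the Number of Moment Evaluations for Solving the Likelihood Equations in Bounded Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the number of times that the moments of an exponential family must be evaluated to satisfy the likelihood equations within $\gamma$. The basis functions are bounded, and the error is measured, either in the Euclidean norm or in the maximum norm. Let $D_0\ge1$ bound the relative entropy of the solution from the reference density. A deterministic strategy needs $(D_0/\gamma)^{2/3}$ evaluations up to logarithmic factors, against $D_0/\gamma^2$ for steepest descent and $\sqrt{D_0}/\gamma$ for accelerated descent. The bound involves neither the sample space nor the size of the optimal parameter. The dimension enters only for the maximum norm, and then through logarithms. The strategy tolerates polynomially small evaluation errors. When such errors are allowed, $D_0\le\gamma^{-2}$, and the dimension may be as large as $\gamma^{-2}$, the bound is optimal up to logarithmic factors, even among randomized strategies.**

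***Index Terms*—Exponential families, minimum relative entropy, oracle complexity, quasi-Newton methods.**

## I. Introduction

Suppose that an exponential family is accessible only through a routine that computes the moments of a chosen member. How many calls are needed to fit the family to a sample? Each call is an integration over the whole sample space, so this count is a natural measure of cost. We determine it up to logarithmic factors, under the conditions stated below.

Let $q^0$ be a density on a measurable space $X$, and let $\phi=(\phi_1,\dots,\phi_d)$ be a vector of bounded basis functions. Write $q_\theta=q^0e^{\theta\cdot\phi-\psi(\theta)}$, where $\psi$ normalizes, and $\alpha(\theta)=E_{q_\theta}[\phi]$. If $\tilde\alpha$ is the sample mean of $\phi$, maximizing the likelihood amounts to minimizing

$$f(\theta)=\psi(\theta)-\theta\cdot\tilde\alpha,\qquad\text{with}\quad\nabla f(\theta)=\alpha(\theta)-\tilde\alpha .$$

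We write $|\cdot|$ for the Euclidean norm and treat two cases together.

- In case (E), $\|\cdot\|$ and $\|\cdot\|_*$ are Euclidean, and $\bar d=1$.
- In case (M), $\|\cdot\|$ is the maximum norm, $\|\cdot\|_*$ is the $\ell_1$ norm, and $\bar d=d$.

Case (E) is the setting of Cesa-Bianchi, Krogh, and Warmuth [1]. Case (M) is usual in maximum entropy modeling [2]. We put $\lambda=\ln(2e\bar d)$ and assume throughout that

$$\|\phi(x)-\tilde\alpha\|\le1\quad\text{for all }x\in X. \tag{1}$$

An *evaluation with error $\eta$* returns a vector within $\eta$ of $\alpha(\theta)$ in the norm $\|\cdot\|$. The goal is a $\theta$ with $\|\alpha(\theta)-\tilde\alpha\|\le\gamma$, given that

$$f(0)-\inf f\le D_0. \tag{2}$$

The left side of (2) equals $D(q_{\hat\theta}\|q^0)$ when a maximum likelihood estimate $\hat\theta$ exists. By Jensen's inequality, it is always at most $D(p\|q^0)$ for any density $p$ with moments $\tilde\alpha$.

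The bound of [1] on the gain per iteration shows that $O(D_0/\gamma^2)$ evaluations suffice in case (E). Accelerated methods [3]–[5] reduce this to $\sqrt{D_0}/\gamma$, with additional logarithms in case (M). That rate is optimal for general smooth convex functions [6]. To our knowledge it was also the best bound for the present problem when $d$ is large and $D_0\le\gamma^{-2}$.

We show that, up to logarithmic factors, $(D_0/\gamma)^{2/3}$ evaluations suffice when $D_0\ge1$ (Corollary 1). When $D_0\le\gamma^{-2}$ and polynomially small errors are allowed, that many are also necessary in the worst case over the dimension (Theorem 2). If $\|\hat\theta\|_*\le R$, where $R\ge1$, the strategy also reaches $D(q_{\hat\theta}\|q_\theta)\le\epsilon\le1$ after about $(R^2/\epsilon)^{1/3}$ evaluations (Corollary 2). Accelerated descent gives the exponent $1/2$ here.

The exponent $2/3$ is known for methods that solve linear systems in the Hessian [7]. Using gradients alone, Liu et al. [8] exploit a bounded Hessian trace. They obtain $\epsilon^{-1/3}$ for quadratics and $\epsilon^{-3/7}$ for convex functions with Lipschitz Hessian. Jiang and Mokhtari [9] learn the Hessian on-line, with a gain that depends on the dimension.

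The closest work is that of Karmarkar, O'Carroll, and Sidford [10], who solve matrix games with about $\epsilon^{-2/3}$ matrix-vector products. Lower bounds for that problem appear in [11], [12]. In our terms, their method needs a finite $X$, works with arbitrary vectors indexed by $X$, and pays powers of $\ln|X|$. We borrow three ideas from it: proximal terms on several time scales, bisection on the step length, and learning from failed steps.

Three ingredients are new here. Geometric averages keep all queries inside the family while controlling the variation of the densities (Lemma 2). A moving covariance matrix is learned from moment differences alone (Lemma 3). Finally, both bounds capture the dependence on $D_0$.

For nonnegative functions or vectors we write $D(p\|r)=\int\ell(p,r)$, where $\ell(p,r)=p\ln(p/r)-p+r$. The Hessian of $f$ is the covariance of $\phi$ under $q_\theta$. By (1), both $f$ and $\nabla f$ are 1-Lipschitz with respect to $\|\cdot\|_*$. Pinsker's inequality and the bound $q_{\theta'}/q_\theta\le e^{2\|\theta-\theta'\|_*}$ give

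$$f(\theta')-f(\theta)-\nabla f(\theta)\cdot(\theta'-\theta)=D(q_\theta\|q_{\theta'})\ge\tfrac12\|\nabla f(\theta)-\nabla f(\theta')\|^2, \tag{3}$$

$$\nabla^2f(\theta')\preceq e^{2\|\theta-\theta'\|_*}\,\nabla^2f(\theta). \tag{4}$$

## II. Description of the Strategy

The strategy computes a penalized estimate. In case (E) let $\omega(y)=|y|^2/2$. In case (M) let $\omega(y)=\frac1d\sum_k(\cosh y_k-1)$, a potential of exponentiated gradient type [13]. The convex conjugate $\omega^*$ is nonnegative, strictly convex, superlinear, and zero at $0$. For $\kappa\ge1$ and $c>0$, let $\theta^*$ minimize

$$F(\theta)=f(\theta)+c\,\omega^*\big(\theta/(\kappa c)\big).$$

The input consists of $\kappa$, $c$, a starting point $\theta^0$, and an accuracy $\epsilon$. Put

$$K=1+\kappa^2c(1+c),\qquad \Lambda=C_2+\bar d+\kappa+c+\frac1c+\frac1\epsilon+|\theta^0|,\qquad L=\lceil C_1\ln\Lambda\rceil .$$

Here $C_1$ is a large absolute constant, and $C_2$ is large enough that $L\le\Lambda$. Let $\tau$ be the largest power of two not exceeding $L^{-2}K^{-1/3}$.

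We work with pairs $z=(\theta,y)\in\mathbb R^d\times\mathbb R^d$ and write

$$\Psi(z)=f(\theta)+c\,\omega(y),\qquad \xi(y)=c\nabla\omega(y),\qquad N(y)=c\nabla^2\omega(y).$$

The map $\xi(y)$ is an increasing bijection in each coordinate, with inverse $y(\xi)$. Let $J(u,v)=(v,-u)$, $y^*=-\kappa\nabla f(\theta^*)$, and $z^*=(\theta^*,y^*)$. The condition $\nabla F(\theta^*)=0$ then reads

$$z^*=\kappa J\nabla\Psi(z^*). \tag{5}$$

*Steps.* The strategy keeps a current point $z$, also denoted $z_{L+1}$, and moving averages $z_0,\dots,z_L$. For a length $h\in[0,\tau]$, let $\beta_j=h2^j/(1+h2^j)$ for $j\le L$, and let $\beta_{L+1}=1$. An exact step moves to the point $z^+$ defined by

$$z_j^+=z_j+\beta_j(z^+-z_j),\qquad \sum_{j=0}^{L+1}(z_j^+-z_j)=h\big(\kappa J\nabla\Psi(z^+)-z^+\big). \tag{6}$$

Equivalently, $z^+=b+a\kappa J\nabla\Psi(z^+)$, where

$$a=\frac{h}{h+\sum_j\beta_j},\qquad b=(b_\theta,b_y)=\frac{\sum_j\beta_jz_j}{h+\sum_j\beta_j}.$$

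Note that $h/(L+3)\le a\le h$. The solution is

$$z^+=\big(b_\theta+a\kappa\xi^+,\;y(\xi^+)\big), \tag{7}$$

where $\xi^+$ minimizes the convex function

$$G_h(\xi)=c\,\omega^*(\xi/c)-b_y\cdot\xi+f(b_\theta+a\kappa\xi).$$

One evaluation gives $\nabla G_h$ at one point. The strategy uses (7), with an approximate minimizer $\xi^+$, together with the first equation of (6).

*Trials.* A trial attempts to minimize $G_h$ for a given $h>0$. Let $Q_h$ be the set of $\xi$ with $\tau\kappa\|\xi-\xi(y)\|_*\le1$. In case (M), require in addition that $y(\xi)$ lie in the cube

$$Y_h=b_y-a\kappa\nabla f(\theta)+[-1,1]^d,$$

and let $\tilde y$ be the Euclidean projection of $y$ onto $Y_h$. In case (E), let $\tilde y=y$. The strategy always uses measured values in place of $\nabla f$. The set $Q_h$ is convex, and the trial fails if it is empty.

Let $\bar a$ be the largest power of two not exceeding $a$. A positive definite matrix $W$ is kept for each value of $\bar a$. In the coordinates $\zeta=N(\tilde y)^{-1/2}\xi$, start anywhere in $Q_h$ and iterate

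$$\zeta_{i+1}=\Pi\big(\zeta_i-C_0^{-1}W^{-1}g_i\big),\qquad C_0=e^{17}.$$

Here $g_i$ is the measured gradient of $G_h$ with respect to $\zeta$, and $\Pi$ is the projection onto $Q_h$ in the norm $|s|_W=(s^TWs)^{1/2}$.

After each iteration put $s=\zeta_{i+1}-\zeta_i$ and $u=g_{i+1}-g_i$. If $|s|<2^{-3L}$, the trial stops. It then *succeeds* if the measured $|\nabla G_h|$ at the last point is at most $2^{-2L}$, and fails otherwise. If $|s|\ge2^{-3L}$ and

$$u^TW^{-1}u>C_0\,s\cdot u\qquad\text{or}\qquad s^TWs>C_0\,s\cdot u, \tag{8}$$

the trial fails with the *violating pair* $(s,u)$. It also fails after $C_3L$ iterations, where $C_3$ is a large absolute constant.

*Rounds.* If the trial at $h=\tau$ succeeds, that step is taken and the round is called *full*. Otherwise, regard $h=0$ as a success with $z^+=z$. Bisection over the multiples of $2^{-L}$ finds a successful $h$ such that the trial at $h'=h+2^{-L}$ failed. The step of length $h$ is taken. The round is *short* if

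$$\tau\kappa\|\xi(y^+)-\xi(y)\|_*\le\tfrac12\quad\text{and}\quad\tau\kappa\|\nabla f(\theta^+)-\nabla f(\theta)\|\le\tfrac12, \tag{9}$$

and *long* otherwise. If the round is short and the trial at $h'$ found a violating pair, the matrix used in that trial is updated. According as the first or the second inequality in (8) holds (choosing one if both do), the update is

$$W\leftarrow W+\frac{uu^T}{s\cdot u}\qquad\text{or}\qquad W^{-1}\leftarrow W^{-1}+\frac{ss^T}{s\cdot u}. \tag{10}$$

*Epochs.* An epoch begins with all $z_j=z$ and all matrices equal to $I$. Rounds continue until the step lengths add up to at least $2(L+2)$. The next epoch starts from the average of the points $z^+$, weighted by step length. The first epoch starts from $(\theta^0,0)$. After $L$ epochs the output is $\kappa\xi(y)$, where $y$ comes from the last average.

## III. Analysis

*Theorem 1:* Assume (1). Suppose that $\omega^*(\theta^*/(\kappa c))\le1$, that $F(\theta^0)\le F(\theta^*)+3c$, and that all evaluations have error at most $2^{-4L}$. Then the strategy makes $O(K^{1/3}L^6)$ evaluations, and its output $\theta$ satisfies $\|\theta-\theta^*\|_*\le\epsilon$.

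We keep these hypotheses until the theorem is proved. A quantity is *moderate* if its norm is at most $\Lambda^k$, for an absolute constant $k$ that does not depend on $C_1$. It is *negligible* if its norm is at most $2^{-L/2}$ times a moderate quantity. Only finitely many exponents $k$ occur below. Hence $C_1$ can be chosen to make each negligible quantity smaller than any required reciprocal of a moderate one.

Let $B(z,z')=\Psi(z)-\Psi(z')-\nabla\Psi(z')\cdot(z-z')$, and define $B_\omega(y,y')$ in the same way from $c\,\omega$. Let $M(y)=\max_{\|v\|\le1}v^TN(y)v$, which equals $c$ in case (E). In case (M) introduce the $2d$ masses

$$m_{k\pm}(y)=\frac c{2d}\,e^{\pm y_k}.$$

Then $\xi_k=m_{k+}-m_{k-}$, the matrix $N$ is diagonal with entries $m_{k+}+m_{k-}$, and $M(y)$ is the total mass. Also $B_\omega(y,y')=D(m(y')\|m(y))$.

The following inequalities are proved in the Appendix:

$$\|\xi(y)-\xi(y')\|_*^2\le2\big(M(y)+M(y')\big)B_\omega(y,y'), \tag{11}$$

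$$\|y^*\|\le\lambda,\qquad\|\xi(y^*)\|_*\le ec,\qquad M(y)\le2B_\omega(y,y^*)+2ec. \tag{12}$$

Fix an epoch and number its steps of positive length by $t=1,2,\dots$, using the index $0$ for its starting point. Let $p^t=q_{\theta^t}$. Define unnormalized geometric averages by

$$r_j^0=p^0,\qquad r_j^t=(r_j^{t-1})^{1-\beta_j}(p^t)^{\beta_j}, \tag{13}$$

where $\beta_j$ is computed from the length $h_t$. In case (M), the masses $m(y_j^t)$ obey the same recursion with $m(y^t)$ in place of $p^t$. Put

$$\Delta_j^t=\big[D(p^t\|r_j^{t-1})-D(p^t\|r_j^t)\big]+\big[B_\omega(y_j^{t-1},y^t)-B_\omega(y_j^t,y^t)\big].$$

Both brackets are nonnegative, since the averages move toward the current point. Moreover, $\Delta_{L+1}^t=B(z^{t-1},z^t)$.

*Lemma 1:* Suppose that an epoch starts from a moderate $z^0$ with $B(z^0,z^*)\le4c$. Then, up to a negligible additive term,

$$B(z^t,z^*)+\sum_{i\le t}\Big(h_iB(z^i,z^*)+\sum_j\Delta_j^i\Big)\le(L+2)B(z^0,z^*). \tag{14}$$

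Furthermore, $M(y^t)=O(Lc)$, and all $z_j^t$ and $\xi(y^t)$ are moderate. In every round, changing $h$ by $2^{-L}$ changes $a$ and $b$ negligibly.

*Proof:* A successful trial has $|\nabla G_h(\xi^+)|\le2^{1-2L}$ and $a\ge2^{-L}/(L+3)$. The step taken therefore satisfies

$$\sum_j(z_j^t-z_j^{t-1})=h_tU^t,\qquad U^t=\kappa J\nabla\Psi(z^t)-z^t+\nu^t,$$

where $\nu^t=(0,\nabla G_h(\xi^+)/a)$ is negligible.

Let $E_j^t=D(q_{\theta^*}\|r_j^t)+B_\omega(y_j^t,y^*)\ge0$. The function $\ln(r_j^t/r_j^{t-1})$ differs by a constant from $(\theta_j^t-\theta_j^{t-1})\cdot\phi$, and $p^t-q_{\theta^*}$ integrates to zero. Expanding the definitions thus gives

$$E_j^t-E_j^{t-1}+\Delta_j^t=\big(\nabla\Psi(z^t)-\nabla\Psi(z^*)\big)\cdot(z_j^t-z_j^{t-1}).$$

Sum over $j$, and use (5) and the antisymmetry of $J$. The right side becomes

$$-h_t\big(B(z^t,z^*)+B(z^*,z^t)\big)+h_t\,\nu^t\cdot\big(\nabla\Psi(z^t)-\nabla\Psi(z^*)\big).$$

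We now use induction on $t$. Inequality (14) at time $t-1$, together with (11) and (12), bounds $M(y^{t-1})$ and $\|\xi(y^{t-1})\|_*$ by $O(Lc)$. Since $\xi(y^t)\in Q_h$, it is moderate, so the last term above is $h_t$ times a negligible quantity. The lengths add up to $O(L)$, and $E_{L+1}^t=B(z^t,z^*)$. Summing over the steps gives (14) at time $t$.

Each new point is a convex combination of earlier points and of $\kappa J\nabla\Psi(z^t)+\nu^t$. All points therefore stay in a ball of moderate radius, which can be taken to be the same for all epochs. In particular $U^t$ is moderate.

For the last claim, put $v_j=2^j(z-z_j)$, $v=\sum_{j\le L}v_j$, and $V=\frac12\sum_{j\le L}2^j|z-z_j|^2$. A step satisfies $z_j^+-z_j=hv_j^+$ and $z^+-z=h(U-v^+)$. By the convexity of $V$,

$$V^+-V\le h\,v^+\cdot(U-v^+)-h\sum_{j\le L}|v_j^+|^2\le h|U|^2/4 .$$

Since $V$ starts at zero, it is moderate, and $|v_j|\le2^{L/2}\sqrt{2V}$. Finally,

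$$\frac1a=1+\frac1h+\sum_{j\le L}\frac1{h+2^{-j}},\qquad b=z-az-\sum_{j\le L}\frac{a}{1+h2^j}\,v_j .$$

Differentiation shows that $a$ and $a/(1+h2^j)$ are 1-Lipschitz in $h$. The claim follows. □

By (14) and convexity, the average $\bar z$ that ends the epoch satisfies

$$B(\bar z,z^*)\le\tfrac12B(z^0,z^*)+\text{a negligible term}. \tag{15}$$

At the start of the first epoch, $B(z^0,z^*)\le F(\theta^0)-F(\theta^*)+c\,\omega^*(\theta^*/(\kappa c))\le4c$. Hence Lemma 1 applies to every epoch.

The next lemma explains the purpose of the moving averages. For a finite sequence $(w^t)$ in a Hilbert space, let $\operatorname{var}(w)$ be the maximum of $\sum_i|w^{t_{i+1}}-w^{t_i}|^2$ over all $t_1<t_2<\cdots$. Its square root is a seminorm.

*Lemma 2:* Let $p^t$ be positive numbers, let $h_t\ge2^{-L}$, and define $r_j^t$ by (13). Put $\delta_j=\sum_t[\ell(p^t,r_j^{t-1})-\ell(p^t,r_j^t)]$. Then

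$$\operatorname{var}(\sqrt p)=O(L)\Big(p^0+\sum_th_tp^t+\sum_{j=0}^L\delta_j\Big).$$

*Proof:* On the interval $(t-1,t]$ set $p=p^t$ and $\rho_j=\ln(1+h_t2^j)$. The equation $(\ln r_j)'=\rho_j\ln(p/r_j)$ interpolates (13), and $\rho_j\le\rho_{j+1}\le2\rho_j$. Put $w=\sqrt p$, $w_j=\sqrt{r_j}$, and $\Gamma(v)=(w^2-v^2)\ln(w/v)$. Then

$$w_j'=\rho_jw_j\ln(w/w_j),\qquad\delta_j=2\int\rho_j\Gamma(w_j).$$

The Appendix shows that, for all $u,v>0$,

$$\Gamma(v)\ge2(w-v)^2,\qquad|w-u|\,v\,|\ln(w/v)|\le\max\{\Gamma(u),\Gamma(v)\}. \tag{16}$$

For real $u,v$ we have $(u-v)^2\le2\,\big|u|u|-v|v|\big|$. Hence any continuous, piecewise smooth $g$ satisfies $\operatorname{var}(g)\le4\int|gg'|$. We bound the $L+2$ terms in

$$w=w_0+\sum_{j<L}(w_{j+1}-w_j)+(w-w_L).$$

Since $r_0>0$ and $r_0'\le h_tp^t$, we have $\operatorname{var}(w_0)\le2\int|r_0'|\le2p^0+4\sum_th_tp^t$.

For $g=w_{j+1}-w_j$, use $|g|\le|w-w_j|+|w-w_{j+1}|$ and (16) to obtain

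$$|gg'|\le4\rho_{j+1}\max\{\Gamma(w_j),\Gamma(w_{j+1})\}.$$

Thus $\operatorname{var}(g)\le16(\delta_j+\delta_{j+1})$.

Finally, $\rho_L\ge\ln2$, and $w_L$ approaches $w$ monotonically on each interval. So (16) gives $\operatorname{var}(w-w_L)\le4\sum_t(w^t-w_L^t)^2\le2\delta_L$. The Cauchy–Schwarz inequality completes the proof. □

Apply Lemma 2 at each point of the support of $q^0$ and, in case (M), to each mass. Lemma 1 then gives

$$\int_X\operatorname{var}\big(\sqrt{p^t(x)}\big)=O\big(L^2(1+c)\big),\qquad\sum_{k,\pm}\operatorname{var}\Big(\sqrt{m_{k\pm}(y^t)}\Big)=O(L^3c). \tag{17}$$

We next show that bounds of this kind limit the number of updates (10). Two positive definite matrices are *within a factor* $\sigma$ of each other if each is at most $\sigma$ times the other in the semidefinite order.

*Lemma 3:* Let $T_0=0,T_1,\dots,T_n$ be linear maps from $\mathbb R^d$ to a Hilbert space, and let $A_i=I+T_i^*T_i$. Suppose that $W$, initially $I$, is updated $n\ge1$ times by (10). Suppose also that the $i$th violating pair satisfies $u=\bar A_is$, where $\bar A_i$ is symmetric and within a factor $e^6$ of $A_i$. Then

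$$n\le2(1+\log_2n)^2\operatorname{var}(T),$$

where var is taken in the Hilbert–Schmidt norm $|\cdot|_{HS}$.

*Proof:* We use as a potential the $S$-divergence [14],

$$S(A,W)=\ln\det\frac{A+W}2-\frac12\ln\det A-\frac12\ln\det W\ge0.$$

It is unchanged when both matrices are inverted, or when both undergo the same congruence.

Let $A$ be within a factor $e$ of $A_i$. Then $u^T(A+W)^{-1}u\le e^7u^T\bar A_i^{-1}u=e^7s\cdot u$. By the formula for the determinant of a rank-one update, the first update in (10) changes $S(A,W)$ by at most

$$\ln(1+e^7)-\tfrac12\ln(1+C_0)<-1.$$

Inverting the matrices gives the same bound for the second update.

It remains to construct matrices $\tilde A_i$, within a factor $e$ of $A_i$, that change little. Let $k=1+\lfloor\log_2n\rfloor$. Form a tree on $\{0,\dots,n\}$ in which the parent of $i$ is obtained by clearing its lowest nonzero binary digit. The depth is at most $k$. Set $\tilde A_0=I$.

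Let $l$ be a child of $i$, and suppose that $\tilde A_i$ is within a factor $e^\sigma$ of $A_i$. Put $Z=T_l-T_i$ and $\sigma'=\sigma+1/k$. We have $A_l\preceq(1+1/k)(A_i+kZ^*Z)$, and likewise with $i$ and $l$ exchanged. Hence

$$A_l\preceq e^{\sigma'}\big(\tilde A_i+e^{-\sigma}kZ^*Z\big),\qquad\tilde A_i\preceq e^{\sigma'}\big(A_l+kZ^*Z\big).$$

Let $e^{\mu_1},\dots,e^{\mu_d}$ be the eigenvalues of $\tilde A_i^{-1}A_l$. Since $\tilde A_i\succeq e^{-\sigma}I$ and $A_l\succeq I$, the monotonicity of eigenvalues and $\ln(1+x)\le x$ give

$$\sum_j(|\mu_j|-\sigma')_+\le2k|Z|_{HS}^2 .$$

After a congruence, $\tilde A_i=I$ and $A_l=\operatorname{diag}(e^{\mu_j})$. In these coordinates define $\tilde A_l=\operatorname{diag}(e^{\mu_j'})$, where $\mu_j'=\operatorname{sgn}(\mu_j)(|\mu_j|-\sigma')_+$. This matrix is within a factor $e^{\sigma'}$ of $A_l$, so the factor never exceeds $e$.

For diagonal $A$, the derivative of $S(A,W)$ with respect to $\ln A_{jj}$ is $A_{jj}[(A+W)^{-1}]_{jj}-\frac12$, which lies in $[-\frac12,\frac12]$. Therefore, for every $W$,

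$$|S(\tilde A_l,W)-S(\tilde A_i,W)|\le k|Z|_{HS}^2 .$$

Every subtree is an interval of integers, so visiting $0,1,\dots,n$ in order crosses each edge at most twice. The edges have at most $k$ different lengths, and edges of equal length span disjoint intervals. The changes of $\tilde A_i$ thus add at most $2k^2\operatorname{var}(T)$ to the potential. The potential starts at zero, stays nonnegative, and loses at least one at each update. □

*Proof of Theorem 1:* Consider any finite initial sequence of rounds in an epoch.

*Full and long rounds.* There are $O(L/\tau)$ full rounds. In a long round, (9) fails. By (3), (11), and Lemma 1, we then have

$$B(z^{t-1},z^t)=\Omega\Big(\frac1{\tau^2\kappa^2(1+Lc)}\Big).$$

These divergences add up to $O(Lc)$ by (14). Hence there are $O(L^2\tau^2K)$ long rounds.

*The failed trial of a short round.* Let $z^+$ be the new point and $\xi^+=\xi(y^+)$. Let $\tilde y$ and $\bar a$ belong to the failed trial at $h'$. By Lemma 1, the coefficients $a,b$ at $h'$ differ negligibly from those at $h$. Together with (9), this has three consequences.

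1. The gradient $\nabla G_{h'}(\xi^+)$ is negligible.
2. In case (M), $y^+$ is within $0.6$ of the center of $Y_{h'}$ in every coordinate. Each coordinate of $\tilde y$ therefore lies between those of $y$ and $y^+$.
3. The set $Q_{h'}$ contains a ball around $\xi^+$ whose radius has a moderate reciprocal. This uses $N\succeq(c/\bar d)I$.

In particular $M(\tilde y)=O(Lc)$. Write $\tilde N=N(\tilde y)$. In the coordinates $\zeta$, the Hessian of $G_{h'}$ is

$$\tilde N^{1/2}\big[N(y(\xi))^{-1}+a^2\kappa^2\nabla^2f(b_\theta+a\kappa\xi)\big]\tilde N^{1/2}.$$

For $\xi\in Q_{h'}$, the matrix $N(y(\xi))$ is within a factor $e^2$ of $\tilde N$, and $\|b_\theta+a\kappa\xi-\theta^+\|_*\le2$. By (4), the Hessian on $Q_{h'}$ is within a factor $4e^4$ of

$$A=I+\bar a^2\kappa^2\,\tilde N^{1/2}\,\nabla^2f(\theta^+)\,\tilde N^{1/2}. \tag{18}$$

For a violating pair, $u$ equals an average of these Hessians applied to $s$, plus a measurement error. Since $|s|\ge2^{-3L}$, the error has norm a negligible multiple of $|s|$. It is thus the image of $s$ under a negligible multiple of a reflection. Hence $u=\bar As$, with $\bar A$ symmetric and within a factor $e^6$ of $A$.

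*The number of updates.* The matrix (18) equals $I+T^*T$, where $T$ maps $\mathbb R^d$ into $L_2(X\times X)$ by

$$(Tv)(x,x')=\bar a\kappa\sqrt{p(x)p(x')/2}\;\big(\phi(x)-\phi(x')\big)\cdot\tilde N^{1/2}v,\qquad p=q_{\theta^+}.$$

By (1), $|T|_{HS}^2=O(\tau^2\kappa^2Lc)$. Take two such maps with the same $\bar a$, and change first the density and then $\tilde N$. The squared Hellinger distance is subadditive over products, so

$$|T-T'|_{HS}^2=O(\tau^2\kappa^2)\Big(Lc\int_X\big(\sqrt p-\sqrt{p'}\big)^2+\sum_{k,\pm}\Big(\sqrt{m_{k\pm}(\tilde y)}-\sqrt{m_{k\pm}(\tilde y')}\Big)^2\Big).$$

The last sum is absent in case (E).

By convexity, inserting an intermediate value between consecutive terms of a real sequence does not increase its var. By item 2, the bounds (17) therefore apply to the points $\tilde y$. For the successive updates of any one matrix we obtain $\operatorname{var}(T)=O(L^3\tau^2K)$. Lemma 3 shows first that the number of these updates is moderate, and then that it is $O(L^5\tau^2K)$. There are $O(L)$ values of $\bar a$, and so $O(L^6\tau^2K)$ updates in all.

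*Every short round produces an update.* We have $uu^T/(s\cdot u)\preceq\bar A$ and $ss^T/(s\cdot u)\preceq\bar A^{-1}$. Since the number of updates is moderate, so are $W$ and $W^{-1}$.

Suppose that the trial at $h'$ finds no violating pair. Projections are nonexpansive, so the displacement $s'$ that follows $s$ satisfies

$$|s'|_W^2\le|s-C_0^{-1}W^{-1}u|_W^2\le|s|_W^2-C_0^{-1}s\cdot u\le(1-C_0^{-2})|s|_W^2 .$$

The first displacement is moderate. The trial therefore reaches $|s|<2^{-3L}$ in fewer than $C_3L$ iterations.

On $Q_{h'}$, the Hessian of $G_{h'}$ and its inverse are moderate. By items 1 and 3, the minimizer over $Q_{h'}$ is an interior point, so the gradient vanishes there. At the last iterate, $-(g_i+C_0Ws)$ is normal to $Q_{h'}$. This vector differs from the true negative gradient by at most a moderate multiple of $2^{-3L}$. By strong convexity, the last iterate is within a moderate multiple of $2^{-3L}$ of the minimizer. Its measured gradient is then below $2^{-2L}$, which contradicts the failure of the trial.

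*Conclusion.* An epoch has $O(L/\tau+L^6\tau^2K)=O(L^3K^{1/3})$ rounds. A round has $O(L)$ trials, each with $O(L)$ evaluations, and there are $L$ epochs. This gives the stated count. By (15), the final value of $B(z,z^*)$ is negligible. Since $\theta^*=\kappa\xi(y^*)$, inequalities (11) and (12) give the stated accuracy. □

We now remove the penalty. In the two corollaries, $C$ is an absolute constant.

*Corollary 1:* Assume (1) and (2), with $D_0\ge1$ given, and let $0<\gamma\le1$. A deterministic strategy finds $\theta$ with $\|\alpha(\theta)-\tilde\alpha\|\le\gamma$ after

$$O\Big((\lambda D_0/\gamma)^{2/3}\,\ln^6(2\bar dD_0/\gamma)\Big)$$

evaluations, each of which may have error $(2\bar dD_0/\gamma)^{-C}$.

*Proof:* Take $c=D_0$, $\kappa=2\lambda/\gamma$, $\theta^0=0$, and $\epsilon=\gamma/2$. Since $F(\theta^*)\le F(0)=f(0)$ and $f(\theta^*)\ge f(0)-D_0$, the hypotheses of Theorem 1 hold. By (12), $\|\nabla f(\theta^*)\|=\|y^*\|/\kappa\le\gamma/2$. The result follows because $\nabla f$ is 1-Lipschitz. □

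*Corollary 2:* Assume (1), and suppose that a maximum likelihood estimate exists with $\|\hat\theta\|_*\le R$, where $R\ge1$ is given. For $0<\epsilon\le1$, a deterministic strategy finds $\theta$ with $D(q_{\hat\theta}\|q_\theta)\le\epsilon$ after

$$O\Big((\lambda^2R^2/\epsilon)^{1/3}\,\ln^7(2\bar dR/\epsilon)\Big)$$

evaluations, each of which may have error $(2\bar dR/\epsilon)^{-C}$.

*Proof:* If $\|v\|_*\le1/\lambda$, then $\omega^*(v)\le1$. This is immediate in case (E). In case (M) it follows from $|\partial_k\omega^*(v)|=|\sinh^{-1}(dv_k)|\le\lambda$.

Apply Theorem 1 for $c=R,R/2,R/4,\dots$, with $\kappa=\lambda R/c$, ending at the first $c\le\epsilon/2$. Write $F_c$ for the penalized function. We have $f\ge f(\hat\theta)$ and $F_c(\hat\theta)\le f(\hat\theta)+c$, so the first hypothesis holds in every run.

By (12), $F_c$ is $O(\lambda)$-Lipschitz within distance one of its minimizer. An accuracy of order $\epsilon/\lambda$ therefore ensures that the output satisfies $F_c(\theta)\le f(\hat\theta)+3c/2$. Since $F_{c/2}\le F_c$, this output is an admissible start for the next run. The first run can start from $0$, because $f(0)-f(\hat\theta)\le R$.

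In every run $K=O(\lambda^2R^2/\epsilon)$. At the end, $D(q_{\hat\theta}\|q_\theta)=f(\theta)-f(\hat\theta)\le\epsilon$. □

The next result shows that neither exponent in Corollary 1 can be lowered. The construction adapts Nemirovski's maximum of staggered linear functions [15]. We place it on a set of small probability, which produces the dependence on $D_0$.

*Theorem 2:* Let $0<\gamma\le1/2$, $1\le D_0\le\gamma^{-2}$, and $0<\eta\le1$, and put $\delta=\ln(2/(\eta\gamma^2))$. In case (E) or (M), consider a randomized strategy that knows $X$, $\phi$, and $\tilde\alpha$, and that learns about $q^0$ through at most $t$ evaluations with error $\eta$. Suppose that it achieves $\|\alpha(\theta)-\tilde\alpha\|\le\gamma$ with probability at least $1/2$ whenever (1) and (2) hold and $d\le\gamma^{-2}$. Then

$$t+1\ge\frac1{4000}\Big(\frac{D_0}{\gamma\delta}\Big)^{2/3}.$$

*Proof:* Let $n\ge1$ be the largest power of two not exceeding $(D_0/(1000\gamma\delta))^{2/3}$. If there is none, the claim is trivial. Note that $n\le\gamma^{-2}/100$.

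Let $a_1,\dots,a_n$ be the standard basis of $\mathbb R^n$ in case (E), and the rows of a Hadamard matrix in case (M). In both cases

$$\Big\|\sum_iv_ia_i\Big\|\ge|v|\ge\frac1{\sqrt n}\sum_i|v_i|. \tag{19}$$

The space $X$ consists of two points $*$ and $o$ and the pairs $(i,s)$ with $i\le n$ and $s=\pm1$. Choose a rational $\rho$ between $8\gamma\sqrt n$ and $9\gamma\sqrt n$, so that $\rho<1$. In dimension $d=n+1$, set

$$\phi(*)=(0,0),\qquad\phi(o)=\tfrac12(1,0),\qquad\phi(i,s)=\tfrac12(1,sa_i),\qquad\tilde\alpha=\tfrac12(\rho,0).$$

Then (1) holds. Independently for each $i$, draw $(s_i,k_i)$ uniformly from $\{\pm1\}\times\{1,\dots,2n\}$. If $k_i\le n$, call $(i,s_i)$ an *atom* and give it weight $\rho e^{-\delta k_i}$. Give weight $1-\rho$ to $*$, weight $\rho e^{-\delta n}$ to $o$, and weight zero to all other points. Let $q^0$ be proportional to these weights, whose sum is at most one. The distribution with mass $1-\rho$ at $*$ and $\rho$ at $o$ has moments $\tilde\alpha$. Its relative entropy from $q^0$ is at most $\rho\delta n\le D_0$, so (2) holds.

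A *cell* is a triple $(i,s,k)$ with $k\le n$. It is occupied if $(s_i,k_i)=(s,k)$. At a query $\theta=(\theta_0,\theta')$, give the cell the score $\frac s2a_i\cdot\theta'-\delta k$, and give $o$ the score $-\delta n$. For atoms and for $o$, the score equals $\ln q_\theta$ up to a common constant.

The oracle discards all atoms whose score is at least $\delta$ below the largest score among the atoms and $o$. It returns the moments of the renormalized distribution. Its error is at most $2ne^{-\delta}\le\eta$.

This answer can be computed by inspecting cells in decreasing order of score. We skip cells already inspected, as well as indices whose atom has already been found. We stop when the scores fall $\delta$ or more below the best score among $o$ and the atoms found so far. Given the past, each inspected cell is occupied with probability between $1/(4n)$ and $1/(2n)$.

After the first discovery during a query, at most $2n$ further cells are inspected, one for each pair $(i,s)$. A query therefore discovers at most two atoms on average. Treat the output as one more query. Let $n_1$ be the total number of atoms found and $n_2$ the total number of cells inspected. Then

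$$E[n_1]\le2(t+1),\qquad E[n_2]\le4nE[n_1].$$

Suppose that the output has moment error at most $\gamma$. The first coordinate shows that $o$ and the atoms together have mass at least $\rho-2\gamma\ge6\gamma\sqrt n$. By (19), the atoms have mass at most $2\gamma\sqrt n$. Hence $o$ has the largest score.

For every index $i$ whose atom was not found, choose $s$ with $s\,a_i\cdot\theta'\ge0$. All $n$ cells $(i,s,k)$ score at least as much as $o$, so they have been inspected. Thus $n_2+nn_1\ge n^2$. By Markov's inequality this has probability at most $10(t+1)/n$. It follows that $t+1\ge n/20$, which gives the stated bound. □

Take $\eta$ to be a sufficiently high fixed power of $\gamma$. Then Corollary 1 and Theorem 2 concern the same model, and their bounds differ by a power of $\ln(1/\gamma)$.

## IV. Conclusions

For $1\le D_0\le\gamma^{-2}$, $d\le\gamma^{-2}$, and polynomially small evaluation errors, the worst-case number of moment evaluations needed to solve the likelihood equations is $(D_0/\gamma)^{2/3}$ up to logarithmic factors. This holds for both the Euclidean and the maximum norm, and randomization does not change it. Bounded exponential families are therefore polynomially easier than general smooth convex functions, and the advantage vanishes only as $D_0$ approaches $\gamma^{-2}$.

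We have counted evaluations only. The strategy also stores matrices and solves convex quadratic programs, and its constants are large, so a practical version remains to be found. Theorem 2 relies on evaluation errors. Whether exact real-valued evaluations permit a better dependence on $D_0$ is left open.

## Appendix

*Proof of Inequality (11).* In case (E), the left side equals $2cB_\omega(y,y')$. In case (M), write $m=m(y)$ and $m'=m(y')$. By the Cauchy–Schwarz inequality, the left side is at most

$$\Big(\sum|m-m'|\Big)^2\le\sum\big(\sqrt m+\sqrt{m'}\big)^2\sum\big(\sqrt m-\sqrt{m'}\big)^2.$$

The first factor is at most $2(M(y)+M(y'))$, and the second is at most $D(m'\|m)$. □

*Proof of Inequalities (12).* By hypothesis, $B_\omega(0,y^*)=c\,\omega^*(\theta^*/(\kappa c))\le c$. In case (E), this gives $|y^*|\le\sqrt2\le\lambda$, and the other two claims follow.

In case (M), $M(0)=c$. The log-sum inequality gives $\ell(M(y^*),c)\le c$, that is, $M(y^*)\le ec$. Hence $\|\xi(y^*)\|_*\le ec$ and $e^{|y_k^*|}\le2ed$. For the last claim, sum the inequality $\ell(p,r)=\ell(p,r/2)-p\ln2+r/2\ge r/2-p$ over the masses. □

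*Proof of Inequalities (16).* The first states that the logarithmic mean is at most the arithmetic mean. For the second, assume $w=1$ by homogeneity, and let $x=\max\{|1-u|,|1-v|\}$. The left side is at most $x(1+x)\ln(1+x)$. This is at most $\Gamma(1+x)$. If $x<1$, it is also at most $2x^2\le\Gamma(1-x)$. One of $u$ and $v$ equals $1+x$ or $1-x$, so the claim follows. □
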